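# Whatever the day brings: no-regret allocation of time under adversarial demand

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent is offered tasks at the times of a Poisson process. She sees the duration of a task before deciding, learns its reward only by carrying it out, and misses every offer made while she works. Boursier, Garrec, Perchet and Scarsini (2021) studied this problem for i.i.d. tasks and left the adversarial case open. We let the law of durations and rewards depend arbitrarily on the time of the offer. When the duration densities and reward functions are $\beta$-Hölder, the minimax regret against the best fixed acceptance set is $T^{(\beta+1)/(2\beta+1)+o(1)}$ for every arrival rate. This is the exponent of the i.i.d. problem. With finitely many durations the regret is of order $\sqrt T$, but it can rise to $T^{2/3}$, up to a logarithm, if the adversary also varies the arrival rate in secret.

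## 1 Introduction

**Motivation.** A driver deciding which rides to take faces a demand that changes with the hour, the weather and the prices of the platform. Time spent on a ride has a cost, since better offers may be missed. When demand is stationary, this cost is a single number, and Boursier et al. (2021) show how to learn it. When demand changes arbitrarily, there is no such number.

The driver may still hope to earn as much as the best fixed rule for accepting rides. The difficulty is that she cannot replay a rule she did not follow. Had she declined one ride, she would have seen other offers, which would have hidden yet others. She thus faces adversarial transitions, adversarial rewards and bandit feedback at once. In their conclusion, Boursier et al. raise the adversarial problem and suggest that it may call for competitive ratios in place of regret.

We show that, when demand is an arbitrary function of time, regret remains sublinear and keeps its stochastic exponent.

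**Organization and main contributions.** Section 2 presents the model. It shows that an agent who knows the arrival rate can identify moments at which every policy is on hold, although she is blind while working.

Section 3 deduces a regret of order $\sqrt T$ against any finite family of acceptance sets. This covers finitely many durations, with no regularity assumption.

Section 4 contains the main result. For $\beta$-Hölder densities and rewards, with no regularity in time, the regret against all Borel acceptance sets is $O(T^{\frac{\beta+1}{2\beta+1}+\varepsilon})$, for every $\varepsilon>0$ and every arrival rate. The main tool is a new estimator of the reward of rules that were not followed. On a run of $m$ offers, it replaces the variance $2^m$ of importance weighting by an exponential with arbitrarily small rate.

Section 5 proves that this exponent is optimal and that merely bounded densities lead to linear regret. It also shows that hiding the arrival rate can raise the regret from $\sqrt T$ to $\tilde\Theta(T^{2/3})$, even with two durations. The Appendix contains the proofs.

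**Related work.** Boursier et al. (2021) obtain regret $\tilde O(T^{(\beta+1)/(2\beta+1)})$ for Hölder rewards and $\tilde O(\sqrt T)$ for finitely many durations. Their tasks are i.i.d., as in the related models of Neely (2021) and Xu et al. (2024).

The closest adversarial result is that of Chawla et al. (2017), who compete with a finite family of schedulers. They obtain regret $O(\sqrt T)$ when all jobs are observed. When job lengths are hidden, they obtain $\tilde O(T^{2/3})$ against schedulers that are randomly restarted. For general policies with an internal state, bandit feedback forces nearly linear regret (Feige et al., 2014). When memory is bounded, batching gives $T^{2/3}$ for a finite family (Arora et al., 2012), and this is tight in general (Dekel et al., 2014).

Our problem is also a Markov decision process with adversarial transitions. Abbasi-Yadkori et al. (2013) treat such processes under full information. Under bandit feedback, the worst-case regret is exponential in the length of an episode (Tian et al., 2021; Liu et al., 2022). Schlisselberg et al. (2026) respond by limiting the number of adversarial steps. Here every step is adversarial, and it is smoothness in the duration that limits the exponential growth.

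Several ingredients are borrowed. Exponential weights with importance weighting are due to Auer et al. (2002), and least-squares loss estimates come from linear bandits (Dani et al., 2007). Our leave-one-out bound on leverage scores follows Cohen et al. (2015). Placing an observation among fresh samples is a device of particle methods (Andrieu et al., 2010). Truncating products of small perturbations is standard in high-dimensional approximation (Cohen and DeVore, 2015). The construction for hidden rates is inspired by the electronic mail game of Rubinstein (1989) and by pinning models (Giacomin, 2007).

## 2 Model and benchmark

### 2.1 The problem: allocation of time under adversarial demand

The unit of time is the maximal duration of a task. Proposals arrive on $[0,T]$ according to a Poisson process of known intensity $\lambda$. Their expected number is $n=\lambda T$, and we assume $n\ge3$.

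Before the start, an adversary who knows the agent's policy fixes a measurable family $(\nu_t)_{t\le T}$ of laws on $[0,1]\times[-1,1]$, which we call the *demand*. A proposal at time $t$ has duration and reward $(X,Y)\sim\nu_t$. Given the arrival times, these pairs are independent. We write $r_t(x)=\mathbb E_{\nu_t}[Y\mid X=x]$.

An agent on hold at time $t$ sees $X$ and accepts or declines. If she accepts, she is busy on $(t,t+X]$, observes nothing during that interval, and receives $Y$ at its end. If she declines, she never sees $Y$. Tasks accepted by time $T$ count in full. Policies may be randomized, and $U_\pi$ is the expected total reward of the policy $\pi$.

### 2.2 The benchmark and the regret

For a Borel set $A\subset[0,1]$, let $U(A)$ be the expected reward of the policy that, whenever on hold, accepts exactly the durations in $A$. This policy has its own busy periods, so it does not see the same proposals as the agent. The regret is
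$$R(T)=\sup_A U(A)-U_\pi .$$
If $\nu_t$ does not depend on $t$, the best set is optimal among all policies up to an additive constant (Boursier et al., 2021, Theorem 2.2). In that case $R(T)$ agrees with their regret up to a constant.

**Remark 2.1.** Our adversary indexes demand by time. One could instead let it choose the law of the $i$-th proposal that the agent *sees*. The two models coincide for i.i.d. tasks. In the second one, however, working postpones all future demand, and regret is linear, as in adversarial bandits with knapsacks (Immorlica et al., 2019).

To see this, give the first $n_1=\lfloor n/(2+2\lambda)\rfloor$ proposals duration $1$ and reward $a=\lambda/(2+\lambda)$. Give the later ones duration $1/2$, with rewards either all $0$ or all $1$. In the latter case a unit of time is worth $2a$. An agent who accepts $k$ early proposals on average has regret at least $a(n_1-k)-O(1)$ in the first case and $ak-O(1)$ in the second. For that model, the suggestion of Boursier et al. is therefore correct.

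### 2.3 Ticks and episodes

We call the arrival times *ticks*. Our first observation is that the agent can replace the ticks she misses by invented ones.

**Lemma 2.2.** *Consider the game in which the agent also observes the ticks that occur while she is busy, but nothing else about those proposals. Every policy for that game can be implemented in the original game with the same expected reward.*

From now on, the agent observes all ticks. Cut their sequence at each gap longer than $1$, and call the pieces *episodes*. At the first tick of an episode, every policy is on hold and has received all its past rewards. Let $m_e$ be the number of ticks of episode $e$. Let $\mathsf m$ be a geometric variable with $\mathbb P(\mathsf m>k)=(1-e^{-\lambda})^k$, so that $\mathbb E\,\mathsf m^2\le2e^{2\lambda}$.

**Lemma 2.3.** *For every nondecreasing $\psi\ge0$, one has $\mathbb E\sum_e\psi(m_e)\le n\,\mathbb E\,\psi(\mathsf m)$.*

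The *loss* in episode $e$ is $m_e$ minus the reward collected, and lies in $[0,2m_e]$. We write $Z_e$ for the realized loss of the agent, and $\ell_e(A)$ for the expected loss of the set $A$ given the ticks. If the agent follows in episode $e$ a set drawn from a distribution $w_e$, then
$$U(A)-U_\pi=\mathbb E\sum_e\big(\langle w_e,\ell_e\rangle-\ell_e(A)\big).\tag{2.1}$$

Both lemmas, and hence all our upper bounds, also hold for any *known* time-varying intensity bounded by $\lambda$.

## 3 Warm up: finitely many acceptance sets

Let $\mathcal A$ be a family of $N\ge2$ sets. In episode $e$, the agent follows a set drawn from
$$w_e(A)\propto\exp\Big(-\eta\sum_{e'<e}\hat\ell_{e'}(A)\Big).\tag{3.1}$$
Let $\mathcal C_e$ consist of the members of $\mathcal A$ that agree with this set on every duration she saw in the episode. She uses the estimate $\hat\ell_e(A)=Z_e\mathbf 1(A\in\mathcal C_e)/w_e(\mathcal C_e)$.

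**Theorem 3.1.** *Let $\Gamma=\mathbb E[\mathsf m^2\min(N,2^{\mathsf m})]$ and $\eta=\sqrt{\ln N/(2n\Gamma)}$. For every demand,*
$$\max_{A\in\mathcal A}U(A)-U_\pi\le\sqrt{8n\Gamma\ln N}.$$
*In particular, $R(T)=O(\sqrt T)$ when the durations lie in a fixed, known finite set.*

**Remark 3.2.** If $\lambda<\ln2$, then $\Gamma$ is bounded independently of $N$. If $\lambda>\ln 2$, it grows at least as a positive power of $N$. The latter regime includes every agent who misses, on average, one proposal or more during her longest task. There the bound is of no use for the exponentially large families needed below.

## 4 Hölder demand

**Definition 4.1.** Let $\beta\in(0,1]$ and $L>0$. A demand is *$(L,\beta)$-Hölder* if, for every $t$, the duration has a density $f_t$ on $[0,1]$ and
$$|f_t(x)-f_t(x')|\le L|x-x'|^\beta,\qquad|r_t(x)-r_t(x')|\le L|x-x'|^\beta\qquad\text{for all }x,x'.$$

No relation between different times is assumed. Put $F=1+L$. Then $f_t\le F$, and both $f_t$ and $f_tr_t$ are bounded by $F^2$ and $(F^2,\beta)$-Hölder.

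Cut $[0,1]$ into $M$ equal *cells*, and let $\mathcal A_M$ be the family of the $2^M$ unions of cells.

**Lemma 4.2.** *For every Borel set $A$, some $A'\in\mathcal A_M$ satisfies $|U(A)-U(A')|\le21F^2\,\mathbb E[\mathsf m^3]\,nM^{-\beta}$.*

For $\lambda<\ln2$, Theorem 3.1 with $M=\lceil n^{1/(2\beta+1)}\rceil$ now gives $R(T)=O(T^{(\beta+1)/(2\beta+1)})$. Larger intensities need a different estimator.

In Section 3, a run of one set informs us about another only if they agree on every duration seen. Suppose instead that the two sets merely accept the same fraction of a short interval. A task accepted by the first can then stand in for a nearby task accepted by the second. This substitution is biased. We show that the bias lies almost entirely in a space of small dimension, and remove it by regression.

**Parameters.** Fix $\varepsilon\in(0,1)$. Choose $\gamma\in(0,1/4]$ so that $\chi=2\gamma\ln\frac e{2\gamma}$ satisfies $28e^\lambda\chi\le\varepsilon$. The integers
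$$q=\lceil9e^{4/\gamma}\rceil,\qquad B=\Big\lceil\max\big\{Fq^{3/2},\,(F^2e^{3/\gamma^2})^{1/\beta}\big\}\Big\rceil$$
do not depend on $T$. We also set
$$\bar m=\lceil2e^\lambda\ln n\rceil,\qquad M=\lceil n^{\frac1{2\beta+1}}\rceil,\qquad P=\lceil n^{\frac\beta{2\beta+1}}\rceil,\qquad\eta=\frac1{2\bar mP}.$$
Note that $e^{-\bar m}\le n^{-2}$ and $P\le n$.

**Menus.** Cut $[0,1]$ into $B$ equal *bins*, closed on the left. A *menu* $\omega=(b,z_1,\dots,z_q,J)$ consists of a bin $b$, entries $z_1,\dots,z_q\in b$, and a pointer $J\in[q]=\{1,\dots,q\}$. Under the *reference law* $\mathbb Q$, the bin is uniform and, given the bin, the entries and the pointer are independent and uniform.

A set $A$ reads a menu as follows. It lists the positions $u$ with $z_u\in A$ in increasing order, followed by the other positions in increasing order. It then selects the $J$-th position of this list, denoted by $u(A,\omega)$, and the duration $x(A,\omega)=z_{u(A,\omega)}$.

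Conversely, one can *build a menu around a duration $X$ for $A$*. Take the bin of $X$, place $X$ at a uniformly random position, and fill the other positions with independent uniform points of the bin. Finally, choose the unique pointer for which $A$ selects the position of $X$.

**Lemma 4.3.** *If $X$ has density $f$, the menu built around $X$ for $A$ has density $\omega\mapsto f(x(A,\omega))$ with respect to $\mathbb Q$.*

**Features.** Consider an episode with ticks $t_1<\dots<t_m$, carrying menus $\omega_1,\dots,\omega_m$. Write $u_i(A)=u(A,\omega_i)$ and $x_i(A)=x(A,\omega_i)$, and run $A$ on the durations $x_i(A)$. Its *itinerary* $\tau(A)=(S,S^+)$ records the set $S\subset[m]$ of ticks it sees and the set $S^+\subset S$ of ticks it accepts.

The *feature vector* $\phi(A)$ has one coordinate for each itinerary $\tau=(S,S^+)$, each $I\subset S$ with $|I|\le\gamma^2\bar m$ (including $I=\emptyset$), and each $v\in[q]^I$:
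$$\phi_{\tau,I,v}(A)=\mathbf 1\big(\tau(A)=\tau\text{ and }u_i(A)=v_i\text{ for all }i\in I\big).$$

There are many coordinates, but few are in use at once, because sets that accept similar fractions of each bin have similar itineraries.

**Lemma 4.4.** *Fix $m\le\bar m$ ticks and sets $A_0,\dots,A_P$. Suppose the menus are independent, each bin has probability at most $F/B$, and the law of a menu given its bin is the same as under $\mathbb Q$. Then*
$$\mathbb E\dim\operatorname{span}\{\phi(A_0),\dots,\phi(A_P)\}\le2(q+1)^Be^{(4\chi+5\gamma)\bar m}.$$

**The estimator.** At the start of an episode, the agent draws a *panel* $A_1,\dots,A_P$ independently from her distribution $w$, and follows $A_1$. Around each duration she sees, she builds a menu for $A_1$. For now, attach arbitrary menus to the ticks she misses.

A set $A$ is *covered* if the system $\sum_{k=1}^P\alpha_k\phi(A_k)=\phi(A)$ has a solution with $\|\alpha\|_2\le1$. In that case let $\alpha(A)$ be the solution of least norm, and otherwise let $\alpha(A)=0$. With $Z$ the realized loss, define
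$$\hat\ell(A)=P\,\alpha_1(A)\,Z.\tag{4.1}$$

The menus of missed ticks play no role in (4.1). Indeed, sets with different itineraries have disjointly supported features, so $\alpha(A)$ involves only panel members with the itinerary of $A$. Thus $\alpha_1(A)=0$ unless $\tau(A)=\tau(A_1)$. Whether this equality holds, and the vector $\phi(A)$ when it does, depend only on the menus of the ticks seen.

**Proposition 4.5.** *Let $d=2(q+1)^Be^{7\chi\bar m}$. Fix an episode with $m\le\bar m$ ticks and a distribution $w$ on $\mathcal A_M$. Then:*

1. *$|\hat\ell(A)|\le2\bar mP$ and $\mathbb E\,\hat\ell(A)\le\ell(A)+4/n$ for every $A\in\mathcal A_M$;*
2. *$\mathbb E\langle w,\hat\ell\rangle\ge\langle w,\ell\rangle-4/n-4\bar md/P$;*
3. *$\mathbb E\langle w,\hat\ell^{\,2}\rangle\le8\bar m^2d$.*

Our parameters make $d=O(n^{\varepsilon/2})$, which leads to the main theorem.

**Theorem 4.6.** *For all $\lambda,L>0$, $\beta\in(0,1]$ and $\varepsilon\in(0,1)$, there is a constant $\kappa_1=\kappa_1(\lambda,L,\beta,\varepsilon)$ such that, on every $(L,\beta)$-Hölder demand, Algorithm 1 satisfies*
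$$R(T)\le\kappa_1(\lambda T)^{\frac{\beta+1}{2\beta+1}+\varepsilon}.$$

> **Algorithm 1: Panel algorithm**
>
> **Input:** $\lambda,T,L,\beta,\varepsilon$.
>
> Let $w$ be uniform on $\mathcal A_M$. Whenever busy, generate private ticks at rate $\lambda$. For each episode:
>
> 1. Draw $A_1,\dots,A_P$ independently from $w$.
> 2. Accept exactly the durations in $A_1$, until one unit of time passes without a tick.
> 3. If the episode had more than $\bar m$ ticks, leave $w$ unchanged.
> 4. Otherwise, build the menus, compute $\hat\ell$ by (4.1), multiply each $w(A)$ by $e^{-\eta\hat\ell(A)}$, and renormalize.

**Remark 4.7.** Theorem 4.6 determines an exponent and does not give a practical method. The algorithm stores $2^M$ weights, and our bound on $\kappa_1$ is doubly exponential in a power of $e^\lambda/\varepsilon$.

## 5 Lower bounds

The matching lower bound already holds for i.i.d. tasks. It follows from the usual hypercube argument (Rigollet and Zeevi, 2010; Boursier et al., 2021), which we carry out for our class of demands.

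**Proposition 5.1.** *There is $\kappa_2(\lambda,L,\beta)>0$ such that every policy has $R(T)\ge\kappa_2n^{(\beta+1)/(2\beta+1)}$ on some $(L,\beta)$-Hölder demand that does not depend on time. With a single duration, the worst-case regret is $\Omega(\sqrt n)$.*

Consequently, the minimax regret $R^*(T)$ over $(L,\beta)$-Hölder demands satisfies, for every $\lambda>0$,
$$\lim_{T\to\infty}\frac{\ln R^*(T)}{\ln T}=\frac{\beta+1}{2\beta+1}.$$

The stochastic analysis needs no regularity of the duration law. Against an adversary, some regularity is necessary.

**Proposition 5.2.** *For every policy there is a demand with $f_t\le2$, and with each $r_t$ constant, on which $R(T)\ge e^{-\lambda}n/2-1$.*

Finally, our algorithms need the arrival rate in order to generate private ticks. In the stochastic model this rate is easy to estimate. In the adversarial model, knowing it changes the exponent.

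**Theorem 5.3.** *Suppose that the adversary also chooses a time-varying intensity with values in $[0,\lambda]$, and that the agent knows only the bound $\lambda$. Let the durations lie in $\{0.7,0.8\}$. There is a universal constant $\lambda_0$ such that, for every $\lambda\ge\lambda_0$, the minimax regret is $\Omega(T^{2/3}/\ln T)$ and $O(T^{2/3})$.*

On the same instances, Theorem 3.1 gives $O(\sqrt T)$ once the intensity is disclosed. In the lower bound, two acceptance sets miss different proposals, and each one's observations always suggest that it is the better choice. Changing sets then has a positive cost, even after an arbitrarily long silence.

## 6 Conclusion

With a known Poisson clock, letting durations and rewards vary arbitrarily over time leaves the regret exponent of time allocation unchanged. This holds both for finitely many durations and for Hölder demand.

We do not know whether the factor $T^\varepsilon$ can be made logarithmic when $\lambda\ge\ln2$, or whether the dependence on $\lambda$ can be made polynomial. Efficient algorithms, the exponent for Hölder demand with a hidden rate, and adversaries that react to past proposals also remain open.

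# Appendix

Within an episode with ticks $t_1<\dots<t_m$, we write $f_i,r_i$ for $f_{t_i},r_{t_i}$. We set $t_{m+1}=\infty$ and
$$\operatorname{next}(i,x)=\min\{l>i:t_l>t_i+x\}.$$
This is the next tick seen after accepting a duration $x$ at tick $i$.

## A Proofs of Section 2

**Proof of Lemma 2.2.** On each busy interval, the agent samples an independent Poisson process of intensity $\lambda$ and reports its points to the policy as missed ticks.

Condition on the history up to the acceptance of a task $(X,Y)$ at time $t$. In both games, by the strong Markov property, the ticks reported on $(t,t+X]$ form a Poisson process of intensity $\lambda$. In both games they are independent of the proposals after $t+X$, whose law is unaffected by the conditioning. By induction on the accepted tasks, the observations, decisions and rewards have the same joint law in the two games. ∎

**Proof of Lemma 2.3.** Continue the arrivals beyond $T$. For each tick, count the ticks from it to the end of its episode, inclusive. Given the past, this count has the law of $\mathsf m$, since each gap exceeds $1$ with probability $e^{-\lambda}$. The sum of $\psi(\text{count})$ over the ticks in $[0,T]$ is at least $\sum_e\psi(m_e)$ and has expectation $n\,\mathbb E\,\psi(\mathsf m)$. For a time-varying intensity bounded by $\lambda$, the counts are stochastically smaller and the expected number of ticks is at most $n$. ∎

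## B Proofs of Section 3

We use the standard inequality for the weights (3.1) on $N$ sets. If $\eta\hat\ell_e\ge-1$ for all $e$, then for every $A$,
$$\sum_e\big(\langle w_e,\hat\ell_e\rangle-\hat\ell_e(A)\big)\le\frac{\ln N}\eta+\eta\sum_e\langle w_e,\hat\ell_e^{\,2}\rangle.\tag{B.1}$$
It follows by applying $e^{-x}\le1-x+x^2$ to the ratios of successive normalizing constants. For nonnegative estimates, $e^{-x}\le1-x+x^2/2$ halves the last term.

**Proof of Theorem 3.1.** Fix all ticks and all tasks. In episode $e$, group the sets according to which ticks they accept. There are at most $\min(N,2^{m_e})$ groups, the loss is constant on each, and $\mathcal C_e$ is the group of the set followed. Hence $\hat\ell_e$ is unbiased, and
$$\mathbb E\langle w_e,\hat\ell_e^{\,2}\rangle\le4m_e^2\min(N,2^{m_e}).$$
By (2.1), (B.1) and Lemma 2.3, we get $U(A)-U_\pi\le\ln N/\eta+2\eta n\Gamma$. The stated $\eta$ gives the result. ∎

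## C Proofs of Section 4

**Proof of Lemma 4.2.** The integers $\lfloor M\operatorname{Leb}(A\cap[0,k/M])\rfloor$ increase by $0$ or $1$ from $k-1$ to $k$. Put cell $k$ in $A'$ when the increase is $1$. Then $\Delta(x)=\int_0^x(\mathbf 1_A-\mathbf 1_{A'})$ satisfies $|\Delta|\le2/M$ everywhere.

Let $g$ be bounded by $F^2$ and $(F^2,\beta)$-Hölder, and let $\tilde g$ be its linear interpolation at the points $k/M$. Then $|g-\tilde g|\le F^2M^{-\beta}$ and $|\tilde g'|\le F^2M^{1-\beta}$. Integrating $\tilde g\,d\Delta$ by parts gives, on any interval $I\subset[0,1]$,
$$\Big|\int_I(\mathbf 1_A-\mathbf 1_{A'})g\Big|\le F^2M^{-\beta}+\frac{4F^2}M+2F^2M^{-\beta}\le7F^2M^{-\beta}.\tag{C.1}$$

In an episode with $m$ ticks, replace $A$ by $A'$ one tick at a time, starting with the first. Let $v_l\in[-m,m]$ be the expected reward of $A$ from tick $l$ onward when it is on hold at $l$, with $v_{m+1}=0$. The replacement at tick $i$ changes the expected reward by the probability of being on hold at $i$, times
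$$\int_0^1(\mathbf 1_{A'}-\mathbf 1_A)(x)\,f_i(x)\big[r_i(x)+v_{\operatorname{next}(i,x)}-v_{i+1}\big]\,dx.$$
The function $\operatorname{next}(i,\cdot)$ is constant on each of at most $m$ intervals. By (C.1), the integral is at most $7F^2M^{-\beta}(1+2m^2)$ in absolute value. Summing over $i$ gives $|\ell(A)-\ell(A')|\le21F^2m^3M^{-\beta}$, and Lemma 2.3 concludes. ∎

**Proof of Lemma 4.3.** Let $u$ be the position of $X$. The triple $(b,z,u)$ has density $f(z_u)B^{q-1}/q$ with respect to counting measure in $b,u$ and Lebesgue measure in $z$. Under $\mathbb Q$, the triple $(b,z,J)$ has density $B^{q-1}/q$. For fixed $(b,z)$, the map $J\mapsto u(A,\omega)$ is a bijection of $[q]$. The ratio of the densities is therefore $f(x(A,\omega))$. ∎

**Proof of Lemma 4.4.** Define the *profile* of a set $A$ by
$$p(b)=\lfloor qB\operatorname{Leb}(A\cap b)\rfloor\in\{0,\dots,q\}\qquad\text{for each bin }b.$$
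There are at most $(q+1)^B$ profiles. The profile and the menus determine a *default move* at tick $i$. If $J_i\le p(b_i)$, it is to accept and go to $\operatorname{next}(i,\min b_i)$. Otherwise it is to decline and go to $i+1$.

A tick seen by $A$ is a *surprise* if the decision of $A$, or the next tick it sees, differs from the default. Call $A$ *regular* if it has at most $2\gamma\bar m$ surprises.

*Step 1: a fixed set is regular with probability at least $1-e^{-\bar m}$.* Let $E_i$ be the event that at least one of the following holds:

- $\mathbf 1(x_i(A)\in A)\ne\mathbf 1(J_i\le p(b_i))$;
- $t_l-t_i\in b_i$ for some $l$ with $i<l\le\min(i+q,m)$.

Each $E_i$ depends only on $\omega_i$, so these events are independent.

Let $N_i$ be the number of entries of $\omega_i$ that lie in $A$. Then $x_i(A)\in A$ if and only if $J_i\le N_i$. Given $b_i$, the variable $N_i$ is binomial with $q$ trials, and its mean is within $1$ of $p(b_i)$. The first case thus has probability
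$$\frac{\mathbb E|N_i-p(b_i)|}q\le\frac{\sqrt q/2+1}q\le\frac2{\sqrt q}.$$
The second has probability at most $qF/B\le1/\sqrt q$. Hence $\mathbb P(E_i)\le3/\sqrt q\le e^{-2/\gamma}$. By a union bound over subsets of $[m]$, more than $\gamma\bar m$ of these events occur with probability at most $2^{\bar m}e^{-2\bar m}\le e^{-\bar m}$.

Now suppose that $i$ is a surprise and $E_i$ fails. Both $A$ and the default move then accept, and $l=\operatorname{next}(i,\min b_i)$ satisfies $\min b_i<t_l-t_i\le x_i(A)$. So $t_l-t_i\in b_i$, which forces $l>i+q$. This task therefore hides more than $q$ ticks. Different accepted tasks hide disjoint sets of ticks, so there are at most $m/q\le\gamma\bar m$ such surprises. This proves Step 1.

*Step 2: regular sets use few coordinates.* For $0<a\le1$, the number of subsets of $[\bar m]$ of size at most $a\bar m$ is at most $a^{-a\bar m}(1+a)^{\bar m}\le(e/a)^{a\bar m}$. For $a=2\gamma$, the last expression is $e^{\chi\bar m}$.

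Fix the menus. An itinerary is determined by the profile and three sets: the surprises, the accepted surprises, and the ticks seen immediately after a surprise. Indeed, one follows the default moves, except that from a surprise one goes to the next element of the third set, or stops if there is none. Regular sets therefore have at most $(q+1)^Be^{3\chi\bar m}$ itineraries in total.

Since $q\le e^{5/\gamma}$, each itinerary accounts for at most $e^{\chi\bar m}q^{\gamma^2\bar m}\le e^{(\chi+5\gamma)\bar m}$ coordinates. The dimension of the span is thus at most $(q+1)^Be^{(4\chi+5\gamma)\bar m}$ plus the number of $A_k$ that are not regular. By Step 1, the latter has mean at most $(P+1)e^{-\bar m}\le1$. ∎

**Proof of Proposition 4.5.** The bound on $|\hat\ell|$ follows from $|\alpha_1|\le1$ and $0\le Z\le2m$. Put $\varrho=F^2B^{-\beta}$, so that $\varrho\le e^{-3/\gamma^2}\le\gamma$. Let $\bar f_i$ be the average of $f_i$ over the bin $b_i$.

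*Step 1: change of measure.* The estimator does not depend on the menus of missed ticks, so we may choose them for the analysis. Give each missed tick the bin of its true duration, with uniform entries and pointer. This menu has density $\bar f_i$ with respect to $\mathbb Q$.

Given the panel, the earlier menus determine whether tick $i$ is seen. By Lemma 4.3 and the chain rule, $\omega=(\omega_1,\dots,\omega_m)$ then has density $G(A_1)$ with respect to $\mathbb Q^{\otimes m}$, where for $\tau(A)=(S,S^+)$ we define
$$G(A)=\prod_{i\in S}f_i(x_i(A))\prod_{i\notin S}\bar f_i,\qquad H(A)=G(A)\Big(m-\sum_{i\in S^+}r_i(x_i(A))\Big).$$

Write $\mathbb E_0$ for expectation when $\omega\sim\mathbb Q^{\otimes m}$ and $A_0,A_1,\dots,A_P$ are independent draws from $w$, independent of $\omega$. The menus are built from durations and private randomness only. Hence the conditional mean of $Z$ given the panel and $\omega$ is $m-\sum_{i\in S^+}r_i(x_i(A_1))$, with $S^+$ the ticks accepted by $A_1$. For every fixed $A$, it follows that
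$$\ell(A)=\mathbb E_0H(A),\qquad\mathbb E\,\hat\ell(A)=\mathbb E_0\big[P\alpha_1(A)H(A_1)\big]=\mathbb E_0\sum_{k=1}^P\alpha_k(A)H(A_k).\tag{C.2}$$
The first identity is obtained by letting $A$ be the set followed. The last one uses that, under $\mathbb E_0$, the panel is exchangeable given $\omega$.

Finally, let $\bar G=\prod_{i=1}^m(\bar f_i+\varrho)$. For all $A$ we have $G(A)\le\bar G$ and $0\le H(A)\le2m\bar G$.

*Step 2: $H$ is almost linear in the features.* The quantity $H(A)$ equals $mG(A)$ minus at most $m$ products, each obtained from $G(A)$ by replacing one factor $f_i$ with $f_ir_i$. In every product, write each factor with $i\in S$ as its average over $b_i$ plus a remainder. In absolute value, the average is at most $\bar f_i$ and the remainder is at most $\varrho$.

Expand, and collect terms according to the set $I\subset S$ of factors that contribute a remainder. For fixed $\omega$, the total for $I$ depends on $A$ only through $\tau(A)$ and $(u_i(A))_{i\in I}$. Its absolute value is at most $2m\varrho^{|I|}\prod_{i\notin I}\bar f_i$. So there is a vector $\vartheta=\vartheta(\omega)$ such that, for all $A$,
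$$|H(A)-\langle\vartheta,\phi(A)\rangle|\le\mathcal E:=2m\sum_{I\subset[m],\ |I|>\gamma^2\bar m}\varrho^{|I|}\prod_{i\notin I}\bar f_i.$$
Under $\mathbb E_0$ the $\bar f_i$ are independent with mean $1$. Therefore
$$\mathbb E_0\mathcal E\le2\bar m\,2^{\bar m}e^{-3\bar m}\le2e^{-\bar m}\le2n^{-2}.$$

If $A$ is covered, then $\|\alpha(A)\|_1\le\sqrt P$, so $|\sum_k\alpha_k(A)H(A_k)-H(A)|\le(1+\sqrt P)\mathcal E$. With (C.2), this gives
$$\big|\mathbb E\,\hat\ell(A)-\mathbb E_0[H(A)\mathbf 1(A\text{ covered})]\big|\le4/n.\tag{C.3}$$
Since $H\ge0$, claim 1 follows.

*Step 3: leverage scores.* Let $\Phi$ be the matrix with rows $\phi(A_0),\dots,\phi(A_P)$. Let $h_0,\dots,h_P$ be the diagonal entries of the orthogonal projector onto its column space. Their sum is $\operatorname{rank}\Phi$, and
$$1-h_0=\max\{y_0^2:\ y^\top\Phi=0,\ \|y\|_2\le1\}.$$
If $\phi(A_0)$ is outside the span of the other rows, then $h_0=1$. Otherwise $h_0=a/(1+a)$, where $a$ is the least squared norm of a coefficient vector representing $\phi(A_0)$. In all cases,
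$$\mathbf 1(A_0\text{ not covered})+\|\alpha(A_0)\|_2^2\le2h_0.$$

Under the law with density $\bar G/(1+\varrho)^m$ with respect to $\mathbb Q^{\otimes m}$, the menus satisfy the assumptions of Lemma 4.4, because $(F+\varrho)/(1+\varrho)\le F$. Also $(1+\varrho)^m\le e^{\gamma\bar m}$ and $6\gamma\le3\chi$. The lemma thus gives $\mathbb E_0[\bar G\operatorname{rank}\Phi]\le d$. Since $\bar G$ depends only on $\omega$ and the $P+1$ rows are exchangeable,
$$\mathbb E_0\Big[\bar G\big(\mathbf 1(A_0\text{ not covered})+\|\alpha(A_0)\|_2^2\big)\Big]\le\frac{2d}{P+1}.\tag{C.4}$$

*Step 4: conclusion.* Average (C.3) over $A\sim w$, and use $H\le2m\bar G$ and (C.4). This proves claim 2. For claim 3, exchangeability of the panel and (C.4) give
$$\mathbb E\langle w,\hat\ell^{\,2}\rangle\le4m^2P^2\,\mathbb E_0[\bar G\,\alpha_1(A_0)^2]=4m^2P\,\mathbb E_0[\bar G\,\|\alpha(A_0)\|_2^2]\le8m^2d.\qquad∎$$

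**Proof of Theorem 4.6.** Fix $A\in\mathcal A_M$ and split (2.1) according to the length of the episodes.

We have $\mathbb P(\mathsf m>\bar m)\le\exp(-e^{-\lambda}\bar m)\le n^{-2}$. By Lemma 2.3 and the Cauchy–Schwarz inequality, episodes with more than $\bar m$ ticks contribute at most $2n\,\mathbb E[\mathsf m\mathbf 1(\mathsf m>\bar m)]\le3e^\lambda$.

For the other episodes, condition on all the ticks. The tasks of episode $e$ are then independent of $w_e$, so Proposition 4.5 applies conditionally on $w_e$. It gives $\eta|\hat\ell_e|\le1$, so (B.1) applies too. The expected number of episodes is at most $n$. These episodes therefore contribute at most
$$\frac{M\ln2}\eta+n\Big(\frac8n+\frac{4\bar md}P+8\eta\bar m^2d\Big)\le2\bar mPM+8+\frac{8\bar m\,d\,n}P.$$

Adding the error from Lemma 4.2,
$$R(T)\le2\bar mPM+\frac{8\bar m\,d\,n}P+21F^2\,\mathbb E[\mathsf m^3]\,nM^{-\beta}+8+3e^\lambda.$$
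Each of $PM$, $n/P$ and $nM^{-\beta}$ is at most $4n^{(\beta+1)/(2\beta+1)}$. Moreover, $\bar m=O(\ln n)$ and
$$d\le2(q+1)^Be^{7\chi}n^{14\chi e^\lambda}=O(n^{\varepsilon/2}).$$
The result follows. ∎

## D Proofs of Section 5

Notation in this appendix is local to each proof. We use twice that, at any fixed time, any policy is on hold with probability at least $e^{-\lambda}$.

**Proof of Proposition 5.1.** Let durations be uniform, and set
$$M=\lceil(2e^{2\lambda}n)^{1/(2\beta+1)}\rceil,\qquad\psi(x)=\tfrac12\min(L,1)\operatorname{dist}(x,M^{-1}\mathbb Z)^\beta.$$
For $\sigma$ uniform in $\{-1,1\}^M$, let $r_\sigma=\sigma_k\psi$ on cell $k$, and let $Y\in\{-1,1\}$ have conditional mean $r_\sigma(X)$. Each such demand is $(L,\beta)$-Hölder. On average over $\sigma$, the set $\{r_\sigma>0\}$ earns at least $\frac12ne^{-\lambda}\int\psi$.

Let $p_\sigma(t,x)$ be the probability that the agent is on hold just before $t$ and would accept duration $x$. Then
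$$U_\pi=\lambda\int_0^T\!\!\int_0^1r_\sigma(x)\,p_\sigma(t,x)\,dx\,dt.$$
Consider two sign vectors that differ in one coordinate. The Kullback–Leibler divergence between the corresponding laws of all the proposals is at most $(n/M)\cdot4\max\psi^2\le nM^{-2\beta-1}$. By Pinsker's inequality, flipping one sign changes $p_\sigma(t,x)$ by at most $e^{-\lambda}/2$.

Pair each $\sigma$ with its flip on the cell of $x$. This shows that the average of $U_\pi$ is at most $\frac14ne^{-\lambda}\int\psi$. The average regret is thus at least $\frac14ne^{-\lambda}\int\psi$, which is of order $nM^{-\beta}$.

For a single duration, use the same argument with one sign and the constant $\psi=e^{-\lambda}/\sqrt{8n}$. ∎

**Proof of Proposition 5.2.** Let $K=\lceil n^2\rceil$. Cut $[0,1]$ into $K$ equal cells, and let $A$ contain the left or right half of each, chosen independently and uniformly. Cut $[0,T]$ into $K$ equal intervals with independent uniform signs. On positive intervals, $X$ is uniform on $A$ and $Y=1$. On negative intervals, $X$ is uniform on the complement of $A$ and $Y=-1$. On average, $A$ earns at least $e^{-\lambda}n/2$.

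Call a proposal *fresh* if no earlier proposal shares its time interval or its cell. For a fresh proposal, the sign of the interval and the chosen half of the cell are independent of the past, and its duration reveals only whether they match. Its reward therefore has conditional mean zero. The expected number of proposals that are not fresh is at most $(n^2/2)(2/K)\le1$. So the agent earns at most $1$ on average. ∎

**Proof of Theorem 5.3.**

*Upper bound.* Cut time into blocks of length $T^{1/3}$. The agent declines everything in the last unit of each block, so she starts each block on hold. Otherwise she follows one of the four subsets of $\{0.7,0.8\}$, chosen for each block by Exp3 (Auer et al., 2002). There are $O(T^{2/3})$ blocks, with rewards of size $O(T^{1/3})$. Her regret against the best such interrupted rule is thus $O(T^{2/3})$.

The interruptions affect a fixed rule only on episodes with a tick in the last unit of some block. Adding arrivals can only enlarge episodes. By comparison with intensity $\lambda$, these episodes contain at most $\lambda+2e^\lambda$ ticks per block in expectation. This costs another $O(T^{2/3})$.

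*Lower bound.* We use the following result of Dekel et al. (2014, Theorem 2, with Yao's principle). For every randomized player of a two-armed bandit with $H\ge6$ rounds, there are gains $y_1,\dots,y_H\in[0,1]^2$ for which the expected regret plus the expected number of arm changes is at least $H^{2/3}/(100\log_2H)-1$.

*Step 1: slots.* Let $H=\lfloor T\rfloor-1$. For $1\le s\le2H$, *slot* $s$ is the interval $[s/2,\,s/2+1/8]$. Tasks have duration $0.7$ in odd slots and $0.8$ in even slots. Accepting in slot $s$ hides the rest of that slot and all of slot $s+1$, but no part of slot $s+2$. All tasks in a slot will have the same reward.

The intensity is $\lambda$ on *active* slots and zero elsewhere. An active slot is *occupied* if it contains a proposal, which fails with probability $\zeta=e^{-\lambda/8}$. The active slots form a renewal process started at $0$, with gap law
$$K(g)\propto\delta^{g-1}g^{-2},\qquad g\ge1.$$
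Here $\delta\le1/16$ is a universal constant fixed in Step 3, and $\lambda_0$ is chosen so that $\zeta\le\delta^2/28$. For the analysis, we continue this process beyond slot $2H$.

Since $K(g+1)\le\delta K(g)$, every slot is active with conditional probability at least $1-\delta$ given the past. In particular, $K(1)\ge1-\delta$. The conditional probability $p_s$ that slot $s$ is occupied, given the activity of earlier slots, is at least $1/2$.

The bound $\sum_{i=1}^{g-1}i^{-2}(g-i)^{-2}\le14g^{-2}$ gives $K*K\le(14/\delta)K$. Hence
$$W:=\sum_{k\ge1}\zeta^{k-1}K^{*k}\le(1+\delta)K.\tag{D.1}$$

*Round* $k$ consists of slots $2k-1$ and $2k$. One of the two is *marked*, independently and uniformly. Identify the two arms with the two parities. Given gains $(y_k)$, the reward in an active slot $s$ of round $k$ is $\frac12(\xi_s+b_s/48)\in[0,1]$, where
$$\xi_s=\mathbf 1(\text{the gap from the previous active slot is odd}),\qquad b_s=\mathbf 1(s\text{ is marked})\,\frac{2y_k(s\bmod2)}{p_s}\in[0,4].$$
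We call $\xi_s$ the *base* and $b_s$ the *bonus*. It suffices to bound the regret on average over the active slots and the marks.

*Step 2: what the agent can infer.* Let $s_1<s_2<\cdots$ be the occupied slots that the agent begins on hold. Let $a_i\in\{0,1\}$ indicate whether she accepts a task in slot $s_i$, and put $s_0=a_0=0$.

Her *side* after slot $s_i$ is the parity of $s_i$ if she accepted, and the opposite parity if she declined. A *switch* is a change of side. Thus she avoids a switch at $s_i$ exactly by accepting when the parity of $s_i$ is her side, and declining otherwise. Let $\Sigma$ be the number of switches up to slot $2H$.

Condition on everything up to and including slot $s_{i-1}$. By the renewal property, the law of $(s_i-s_{i-1},\xi_{s_i})$ depends only on $a_{i-1}$. Let $\mu_i$ be the conditional mean of $\xi_{s_i}$ given this past and $s_i$. The arrival times within slot $s_i$ carry no further information, so her decision earns an expected base of $a_i\mu_i$.

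We claim that, given $s_i-s_{i-1}=g$, the last active slot before $s_i$ is $s_{i-1}+a_{i-1}$ with probability at least $1-2\delta$.

- If $a_{i-1}=0$, this probability is $K(g)/W(g)\ge1/(1+\delta)$, by (D.1).
- If $a_{i-1}=1$, then $g\ge2$. Split according to whether the hidden slot $s_{i-1}+1$ is active. The probability is at least
$$\frac{K(1)K(g-1)}{K(1)W(g-1)+W(g)}\ge\frac{K(1)}{(1+\delta)(K(1)+\delta)}\ge\frac{1-\delta}{1+\delta}.$$

Consequently,
$$\mu_i\ge1-2\delta\ \text{ if the parity of }s_i\text{ is her current side},\qquad\mu_i\le2\delta\ \text{ otherwise}.\tag{D.2}$$

*Step 3: each switch costs a constant.* Write $\mathbb E_a$ for the expectation of functions of $(g,\mu)=(s_i-s_{i-1},\mu_i)$ given $a_{i-1}=a$. Let $\delta\to0$, with $\zeta\le\delta^2/28$ arbitrary. Then $g=1+a$ with probability tending to one, and (D.1) gives $\mathbb E_ag\to1+a$. By (D.2), $\mathbb E_a(\mu-\theta)_+\to1-\theta$ for each $\theta\in[0,1]$. The continuous function
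$$\theta\mapsto\frac{\mathbb E_0(\mu-\theta)_+}{\mathbb E_0g}-\frac{\theta+\mathbb E_1(\mu-\theta)_+}{\mathbb E_1g}$$
therefore tends to $\frac12-\theta$. Fix $\delta\le1/16$ small enough that it is positive at $1/4$ and negative at $3/4$. Let $\theta\in[1/4,3/4]$ be a root, and let $c$ be the common value of the two fractions there.

By this choice, $(\mu_i-\theta)_++\theta a_{i-1}-c(s_i-s_{i-1})$ has mean zero given everything up to and including slot $s_{i-1}$. By (D.2), we have $|\mu_i-\theta|\ge1/8$ and
$$a_i\mu_i=(\mu_i-\theta)_++\theta a_i-|\mu_i-\theta|\,\mathbf 1(\text{switch at }s_i).$$
Let $N$ be the number of $i\ge1$ with $s_i\le2H$. Since $p_s\ge1/2$, we have $\mathbb E\,s_{N+1}=2H+O(1)$. Optional stopping at the bounded time $N+1$ shows that the expected total base of any policy is
$$2cH-\mathbb E\sum_{i\le N}|\mu_i-\theta|\,\mathbf 1(\text{switch at }s_i)+O(1).$$
Each of the fixed sets $\{0.7\}$ and $\{0.8\}$ switches at most once. Its expected total base therefore exceeds that of the agent by at least $\frac18\mathbb E\Sigma-O(1)$.

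*Step 4: reduction.* A bandit player simulates the active slots, the marks, the arrivals and the agent. In round $k$, he pulls the arm $I_k$ equal to the agent's side just after the marked slot. If she accepts in that slot, $I_k$ is its parity, so he observes the gain needed to compute her reward. He changes arms at most $\Sigma$ times.

Let $\sigma_k$ be her side at the start of round $k$, and let $s$ be the slot of that round with parity $\sigma_k$. If she does not switch during the round, her bonus is $b_s\mathbf 1(s\text{ is occupied})$. Given the earlier rounds, this last variable has mean $y_k(\sigma_k)$. In a round with a switch, her bonus exceeds that variable by at most $4$, and $y_k(\sigma_k)$ exceeds $y_k(I_k)$ by at most $1$. In other rounds, $I_k=\sigma_k$. Her expected total bonus is thus at most $\mathbb E\sum_ky_k(I_k)+5\,\mathbb E\Sigma$.

The fixed set of parity $j$ accepts a task in every occupied slot of that parity, so its expected total bonus is $\sum_ky_k(j)$. Together with Step 3, this shows that twice the average regret is at least
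$$\frac{\mathbb E\Sigma}8+\frac1{48}\Big(\max_j\sum_ky_k(j)-\mathbb E\sum_ky_k(I_k)-5\,\mathbb E\Sigma\Big)-O(1).$$
This equals
$$\frac1{48}\Big(\max_j\sum_ky_k(j)-\mathbb E\sum_ky_k(I_k)+\mathbb E\Sigma\Big)-O(1).$$
By the theorem of Dekel et al., some choice of gains makes it $\Omega(T^{2/3}/\ln T)$. ∎
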